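\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{xcondition}{Condition}
\newtheorem{xthm}{Theorem}[section]
\newtheorem{xlem}[xthm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\title{\bf The exact minimax Kullback--Leibler discrepancy\\ for a clustered collection of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $T$ Poisson graphs on $p$ vertex pairs are generated by $r$ unknown motifs. The expansion behind the information criterion of Lee, Priebe, Park, Wang and Rosen charges one half per free parameter, which is about $rp/2$ in total. It concerns fixed motifs and does not account for the unknown labels. We determine the minimax Kullback--Leibler discrepancy over all motifs and all labelings, with its sharp constant. When $r$, $T/r$ and $p/\log r$ diverge, it is $(1+o(1))\,rp\,\psi(T\log r/(rp))$, where $\psi$ is given by a variational problem for a single Poisson count. No separation, balance or bound on the intensities is assumed, and the value is attained without knowing $r$. The costs of the motifs and of the labels do not add: $\psi(\beta)>1/2+\beta$ for every $\beta>0$.
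\end{abstract}
\noindent{\it Keywords:} High Dimensional Data, Minimax Risk, Model Selection, Poisson Graphs

\section{Introduction}
Time-stamped interactions among $n$ actors are often summarized by counting, in each of $T$ periods, the events on each of the $p=n^2$ ordered pairs. When a few patterns of activity recur, pooling the periods that share a pattern should improve the estimate of every graph. How much can be gained depends on how well those periods can be identified from the same counts.

\cite{Lee2014} treat this as a model selection problem. Their Theorem 4.2 keeps $r$ motifs fixed, lets the number of events per graph grow in proportion to $\ell$, and gives
\begin{equation}\label{eq:source}
\frac12\sum_{k=1}^r\frac{\overline Z_k-1}{\overline n_k\overline\lambda_k}
\end{equation}
for the limit of $\ell$ times the expected excess Kullback--Leibler discrepancy. Here motif $k$ has $\overline Z_k$ non-zero entries and generates $\overline n_k$ graphs, each with about $\overline\lambda_k\ell$ events. The statement has to be read as a formal expansion, since raw frequencies can vanish and then have infinite discrepancy. Its $k$th summand is the classical limit for one graph of cluster $k$ after pooling and smoothing. In other words, each free parameter costs one half on the log-likelihood scale.

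\begin{example}\label{ex:main}
Let each of $r$ motifs generate $m$ graphs. Summed over those $m$ graphs, let the intensity of a vertex pair be $0$, $3$ or $10$ with probabilities $0.40$, $0.35$ and $0.25$, independently over pairs and motifs. With known labels, the total discrepancy can be held below $rp/2$. With unknown labels, $r$ and $m$ large, and $m\log r\approx1.52\,p$, we will see that every estimator incurs at least about $2.41\,rp$. This exceeds even the sum of $rp/2$ and the entropy $rm\log r$ of the labels. \hfill$\Box$
\end{example}

In this paper, we replace \eqref{eq:source} by a formula that is uniform over all configurations and that no estimator can improve.

Sharp constants were known when there are no labels to estimate. \cite{BS2004} proved that one half per parameter is the minimax constant for a single multinomial distribution. \cite{Lee2013} obtain \eqref{eq:source} for a reweighted discrepancy, and compare the true model with merged and split models, again for fixed motifs. With unknown labels and squared error loss, rates of the form $rp+T\log r$ are known up to constant factors (cf.~\cite{Gao2016}). For Gaussian noise, the oracle inequality of \cite{LB2006} gives the upper bound $rp/2+2T\log r$ on our scale. Low-rank count matrices are studied by \cite{MD2019} in Frobenius norm and by \cite{BD2020} through unbiased risk estimation. Our lower bound is related to the thresholds for Gaussian mixture clustering in \cite{Lesieur2016}, \cite{Banks2018} and \cite{Even2024}. To our knowledge, the minimax constant has not previously been determined when $rp$ and $T\log r$ are comparable.

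Section \ref{sec:back} collects the facts that we use, and Section \ref{sec:model} describes the model. Section \ref{sec:main} states the results, and Section \ref{sec:num} evaluates Example \ref{ex:main}. The proofs are in the appendices.

\section{Background Materials}\label{sec:back}
For non-negative arrays $\theta$ and $y$ of the same shape, let
\[
d(\theta,y):=\sum_i\{\theta_i\log(\theta_i/y_i)-\theta_i+y_i\}.
\]
This is $\KL(P_\theta\|P_y)$, where $P_\theta$ is the law of independent Poisson counts with means $\theta_i$. The function $d$ is convex and homogeneous of degree one, and $d(\theta,y)\le\sum_i(\theta_i-y_i)^2/y_i$.

First, giving each event an independent uniform time turns the counts into Poisson processes $X_i$ on $[0,1]$. Disjoint time intervals give independent samples, and we call the length of an interval its \emph{exposure}. By convexity, such auxiliary randomization does not change a minimax risk. For bounded predictable $f_i$ and $x>0$, the exponential martingale gives
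\begin{equation}\label{eq:mart}
P_\theta\Big[\sum_i\int f_i\,dX_i>\sum_i\int\theta_i(e^{f_i}-1)\,d\sigma+x\Big]\le e^{-x}.
\end{equation}

Next, for positive predictable $y$ and $z$, write
\[
L(y,z):=\sum_i\Big\{\int_0^1\log(y_i/z_i)\,dX_i-\int_0^1(y_i-z_i)\,d\sigma\Big\}.
\]
Let $Q$ be a finite mixture of laws with positive intensity arrays, and let $y(\sigma)$ be the posterior mean of the intensity given the events before time $\sigma$. Then $\log(dQ/dP_v)=L(y,v)$ for every fixed positive array $v$, and
\begin{equation}\label{eq:prog}
\E_\theta\, d\Big(\theta,\int_0^1y(\sigma)\,d\sigma\Big)\le\int_0^1\E_\theta\, d(\theta,y(\sigma))\,d\sigma=\KL(P_\theta\|Q)
\end{equation}
(cf.~\cite{AW2012}). The estimator on the left is the progressive mixture of \cite{Barron1987}, \cite{YB1999} and \cite{Catoni2004}.

For a bounded random intensity $\Theta\ge0$, let $X^\sigma$ be the counts up to time $\sigma$, and put $M(\sigma):=\E\,d(\Theta,\E[\Theta|X^\sigma])$. The function $M$ is non-increasing, and $\sigma M(\sigma)$ is the Bayes risk at unit exposure when the prior is the law of $\sigma\Theta$. The mutual information identity for the Poisson channel (cf.~\cite{GSV2008} and \cite{AW2012}) has the two equivalent forms
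\begin{equation}\label{eq:immle}
I(\Theta;X^f)=\int_0^fM(\sigma)\,d\sigma,\qquad
\KL(\mathrm{Law}(X^f)\|P_{f\E\Theta})=\int_0^f\{M(0)-M(\sigma)\}\,d\sigma.
\end{equation}

Lastly, let $\widehat\nu(0)=1/2$, $\widehat\nu(1)=2$ and $\widehat\nu(s)=s+3/4$ for $s\ge2$. \cite{BS2004} show that, for $N$ multinomial trials on a fixed number $q$ of cells, applying $\widehat\nu$ to the counts and normalizing has maximal Kullback--Leibler risk $(q-1+o(1))/(2N)$. Taking $q=2$ with success probability $\nu/N$, Fatou's lemma gives
\begin{equation}\label{eq:BS}
\E\,d(\nu,\widehat\nu(S))\le 1/2\qquad\text{for }S\sim\Poi(\nu)\text{ and every }\nu\ge0.
\end{equation}

\section{Multiple graphs with recurring motifs}\label{sec:model}
Let $X$ be the $p\times T$ matrix whose $t$th column lists the edge counts of the $t$th graph. Its entries are independent Poisson variables, and the columns of its mean $\theta$ are $\theta_t=\mu_{\kappa(t)}$. The motifs $\mu_1,\dots,\mu_r\in[0,\infty)^p$ and the labels $\kappa(t)\in\{1,\dots,r\}$ are unknown. In the notation of \cite{Lee2014}, $\theta=\overline W\,\overline H\,\overline\Lambda$, where the columns of $\overline H$ are standard basis vectors and the event rate is constant within each cluster. This is the setting of their Theorem 4.2.

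Let $\mathcal M(r,T,p)$ be the set of all such $\theta$, that is, of all non-negative $p\times T$ matrices with at most $r$ distinct columns. We allow any integer $p$, and we study
\[
R(r,T,p):=\inf_{\widehat\theta}\ \sup_{\theta\in\mathcal M(r,T,p)}\E_\theta\,d(\theta,\widehat\theta).
\]
The infimum is over all estimators, which need not belong to $\mathcal M(r,T,p)$.

\section{Main results}\label{sec:main}
\subsection{Overview}
Section \ref{sec:psi} defines the limiting constant, and Section \ref{sec:minimax} gives the minimax theorem. Section \ref{sec:cond} restates it conditionally on the numbers of events, which is the form that corresponds to \eqref{eq:source}. The dimensions may grow at any relative speed that satisfies the following condition.
\begin{xcondition}\label{cond:growth}
The triple $(r,T,p)$ varies so that $r\to\infty$, $T/r\to\infty$ and $p/\log r\to\infty$.
\end{xcondition}

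\subsection{A Variational Problem for One Poisson Count}\label{sec:psi}
Let $\rho$ be a finitely supported law on $[0,\infty)$ with mean $\overline\nu$. Draw $\nu\sim\rho$, then draw $S\sim\Poi(\nu)$, and put
\[
D(\rho):=\E\,d(\nu,\overline\nu),\qquad K(\rho):=\KL(\mathrm{Law}(S)\|\Poi(\overline\nu))=D(\rho)-I(\nu;S).
\]
Thus $D$ is the loss from ignoring the variation in $\nu$, and $K$ is the evidence in $S$ that there is any variation. For $\beta\ge0$, define
\begin{equation}\label{eq:psi}
\psi(\beta):=\sup\Big\{\frac{\alpha_0}2+\sum_{j\ge1}\alpha_jD(\rho_j)\ :\ \sum_{j\ge1}\alpha_jK(\rho_j)\le\beta\Big\},
\end{equation}
where $(\alpha_0,\alpha_1,\dots)$ ranges over finite probability vectors and the $\rho_j$ over finitely supported laws.

\begin{xlem}\label{lem:psi}
The function $\psi$ is concave and non-decreasing, and for $\beta>0$,
\[
\tfrac12+\beta<\psi(\beta)\le\tfrac12+\beta+\sqrt{2\beta}.
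\]
For each $\beta>0$, there are $w>1$ and $h\ge1/2$ such that $\psi(\beta)=w\beta+h$ and
\begin{equation}\label{eq:line}
D(\rho)\le wK(\rho)+h\quad\text{for all finitely supported }\rho.
\end{equation}
\end{xlem}

\subsection{The Minimax Discrepancy}\label{sec:minimax}
\begin{xthm}\label{thm:main}
Under Condition \ref{cond:growth},
\begin{equation}\label{eq:main}
R(r,T,p)=(1+o(1))\;rp\;\psi\Big(\frac{T\log r}{rp}\Big).
\end{equation}
Moreover, there is an estimator, depending on $T$ and $p$ but not on $r$, whose maximal risk over $\mathcal M(r,T,p)$ is also given by the right side of \eqref{eq:main}.
\end{xthm}

By Lemma \ref{lem:psi}, the parameter count $rp/2$ is therefore the minimax value, to first order, if and only if $T\log r=o(rp)$.

Formula \eqref{eq:psi} describes the least favorable configurations. A fraction $\alpha_0$ of the motifs is easy to recognize, uses few graphs, and costs $p/2$ per motif. The total intensities of each other motif are drawn from some $\rho_j$ and are spread over $pK(\rho_j)/\log r$ graphs. This is just enough to hide the cluster among the others, and it then costs $pD(\rho_j)$.

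The harder half of the theorem is that no arrangement of motifs, however correlated or unbalanced, is worse. We attach to each motif a reference vector that is cheap to describe, in such a way that no single vector improves on many references at once. Clusters close to their references are estimated without finding their labels. For the other clusters, a Bayes mixture predicts better than the references do. Its predictions then narrow each label to a list of bounded size, and those clusters can be pooled.

\subsection{Conditioning on the Numbers of Events}\label{sec:cond}
Given the column totals $\bm N=(N_1,\dots,N_T)$, the columns of $X$ are multinomial with probability matrix $\overline P=\overline W\,\overline H$. For a column-stochastic $P$, the discrepancy of \cite{Lee2014} is $\varphi(P)=-\sum_{i,t}\overline P_{it}\log P_{it}$. Let
\[
R_\ell:=\inf_{\widehat P}\ \sup_{\overline P}\big\{\E[\varphi(\widehat P)\,|\,\bm N]-\varphi(\overline P)\big\},
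\]
where $\overline P$ ranges over the column-stochastic matrices in $\mathcal M(r,T,p)$. We take a common event rate, so that the totals do not reveal the labels.
\begin{xcondition}\label{cond:rate}
For some $\overline\lambda\in(0,\infty)$ and every $t$, $N_t/\ell\to\overline\lambda$ as $\ell\to\infty$.
\end{xcondition}

\begin{xthm}\label{thm:cond}
Assume Condition \ref{cond:rate} for each $(r,T,p)$. Under Condition \ref{cond:growth}, both $\liminf_{\ell\to\infty}\ell R_\ell$ and $\limsup_{\ell\to\infty}\ell R_\ell$ are
\[
(1+o(1))\,\frac{rp}{\overline\lambda}\;\psi\Big(\frac{T\log r}{rp}\Big).
\]
\end{xthm}

\section{Numerical Results}\label{sec:num}
The following evaluation is not used in the proofs.
\begin{example}[Continued from Example \ref{ex:main}]
For the three-point law, summing the Poisson series gives $D(\rho)\approx2.4123$ and $I(\nu;S)\approx0.8988$, so $K(\rho)\approx1.5136$. Hence $\psi(1.514)\ge2.412$, and Appendix \ref{app:lower} gives the claim in Example \ref{ex:main}. At $\beta=1.514$, parameter counting gives $0.5$, and adding the entropy of the labels gives $2.014$.

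A normal approximation also gives the wrong constant. If the Poisson count is replaced by a normal observation of unit variance, then a prior of variance $x$ has $D=x/2$ and $K\ge\{x-\log(1+x)\}/2$. By calculus, $D\le1/2+1.26K$. So the normal analogue of \eqref{eq:psi} is below $2.408$ at $\beta=1.514$. \hfill$\Box$
\end{example}

\section{Conclusion}
We have found the first-order minimax discrepancy for a collection of Poisson graphs with unknown motifs, unknown labels and an unknown number of clusters (cf.~Theorems \ref{thm:main} and \ref{thm:cond}). Our estimator averages over a very large family of candidates, and we make no claim of computational efficiency. We do not know a closed form for $\psi$. The sharp constants for a bounded number of clusters, and for graphs that mix several motifs, are not determined here.

\appendix
\section{Proof of Lemma \ref{lem:psi}}
Concavity and monotonicity follow from the definition. For a scalar prior $\rho$, \eqref{eq:BS} gives $M(\sigma)\le\min\{D(\rho),1/(2\sigma)\}$. For $w>1$, split the first integral in \eqref{eq:immle} at $1-1/w$ to obtain
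\[
D-K=I(\nu;S)\le\Big(1-\frac1w\Big)D+\frac1{2(w-1)}.
\]
Thus $D\le wK+w/(2(w-1))$. The intercept exceeds $1/2$, so $\psi(\beta)\le w\beta+w/(2(w-1))$. Minimizing over $w$ gives the upper bound.

Now take a supporting line $x\mapsto wx+h$ of $\psi$ at $\beta>0$. Then $h\ge\psi(0)\ge1/2$, and \eqref{eq:line} holds because $D(\rho)\le\psi(K(\rho))$. If $w\le1$, then \eqref{eq:line} would give $I(\nu;S)\le h$ for all $\rho$. This fails for uniform laws on many widely spaced points. Hence $w>1$, which also gives the strict lower bound. \qed

\section{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}
\subsection{Short advice is almost free}
\begin{xlem}\label{lem:advice}
Suppose that one sample is used to form countably many positive candidates $y_a$ and lengths $|a|$ with $\sum_ae^{-|a|}\le1$. With an independent sample of exposure $\delta$, one can form an estimator whose risk at every $\theta$ is at most
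$\E_\theta\inf_a\{d(\theta,y_a)+|a|/\delta\}$.
\end{xlem}
\begin{proof}
Condition on the first sample. For a finite family, let $Q$ mix the laws $P_{\delta y_a}$ with weights proportional to $e^{-|a|}$. Then $\KL(P_{\delta\theta}\|Q)\le\delta\,d(\theta,y_a)+|a|$ for every $a$, and \eqref{eq:prog} applies. For a countable family, truncate. The posterior means converge at every positive time, so Fatou's lemma preserves the bound on the middle term of \eqref{eq:prog}.
\end{proof}

We regard $a$ as a sequence of messages from an adviser who knows both $\theta$ and the first sample. Each message is coded with a probability distribution determined by that sample and the earlier messages, and its length is minus the logarithm of its probability. In particular, a choice among $q$ options has length $\log q$. Sequences that cannot be decoded are assigned an arbitrary positive candidate.

\subsection{The case of comparable costs}
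Write $m=T/r$ and $\beta=m\log r/p$. In this subsection, $\beta\to\beta_0\in(0,\infty)$. Take $w$ and $h$ from Lemma \ref{lem:psi} at $\beta_0$. We prove that
\begin{equation}\label{eq:goal}
R(r,T,p)\le wT\log r+h\,rp+o(rp).
\end{equation}
Since $p\asymp m\log r$, we have $m=o(p)$, $\log T=o(p)$ and $T=o(rp)$.

Fix $0<\eps\le1/24$ and put $\gamma:=\eps p/m$, so that $\gamma\to\infty$ and $\gamma T=\eps rp$. The positive constants $C$ and $c$ may depend on $\eps$ and may change between occurrences. The constants implied by $O(\cdot)$ depend only on $w$, $h$ and $\beta_0$.

By homogeneity, multiplying the exposure by a constant divides the minimax risk by that constant. At the price of a factor $1+\eps+\sqrt\eps$, we may therefore use three independent samples. They are a \emph{pilot} sample of exposure $\eps$, a \emph{main} sample $X$ of exposure $1$, and a sample of exposure $\sqrt\eps$ reserved for Lemma \ref{lem:advice}.

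Fix $\theta$. All bounds below are uniform in $\theta$. After Step 1, we condition on the pilot sample, and the bounds are uniform in it as well.

\paragraph{Step 1: boxes.}
Split the clusters so that each has at most $\lceil m/\eps\rceil$ members. This gives at most $(1+\eps)r\le2r$ clusters $\mathcal C_k$, with sizes $n_k\le2m/\eps$ and motifs $\mu_k$ that need not be distinct. We let $\kappa$ denote the new labels. Put $m_0=\lceil\eps m\rceil$. The adviser sends all the sizes and names $\min(n_k,m_0)$ members of each cluster. The length is at most
\[
O(r\log T)+T\log2+2rm_0\log(2r)=O(\eps)rp+o(rp).
\]
Call a cluster \emph{small} if $n_k<m_0$. Its members are now all known. Steps 1--4 concern only the other clusters.

For a cluster $k$ and a cell (vertex pair) $i$, the pilot count over the named members is $S\sim\Poi(x)$, where $x=\eps m_0\mu_{ki}$. The adviser sends the integer $j$ obtained by rounding $\eps(\sqrt x-\sqrt S)$ toward zero, coded with probabilities $\eps^{|j|}(1-\eps)/(1+\eps)$. Since $\E(\sqrt S-\sqrt x)^2\le1$, we have $\E|j|\le\eps$. The total expected length is thus $O(\eps\log(1/\eps))rp$.

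This locates $\sqrt{m\mu_{ki}}$ in a known interval of length at most $2\eps^{-2}$. Enclose its non-negative part in an interval $[a,b]$, with $0\le a<b\le a+3\eps^{-2}$ and $a,b\in\eps^4\mathbb Z$. Define
\[
B_{ki}:=[a^2/m,\,b^2/m],\qquad \Gamma_{ki}:=\{v\in B_{ki}:v>0,\ \sqrt{mv}\in\eps^4\mathbb Z\}.
\]
Then $\mu_{ki}\in B_{ki}$ and $1\le|\Gamma_{ki}|\le C$. For $y\ge0$, let $[y]_{ki}$ be the smallest point of $\Gamma_{ki}$ that is at least $y$, or the largest point if there is none. For a vector $y$, define $[y]_k$ coordinatewise.

For $\mu\in B_{ki}$ and $v,z\in\Gamma_{ki}$, the square roots differ by at most $3\eps^{-2}/\sqrt m$, and $\sqrt v,\sqrt z\ge\eps^4/\sqrt m$. Hence
\begin{equation}\label{eq:box}
d(\mu,v)\le\frac{(\mu-v)^2}{v}\le\frac Cm,\qquad|\log(z/v)|\le C,\qquad\mu\log^2(z/v)\le\frac Cm.
\end{equation}
Also, for every $y\ge0$ and $z=[y]_{ki}$,
\begin{equation}\label{eq:round}
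\frac{(\mu-z)(y-z)}z\le\frac{12\eps^2}m\le\frac\eps{2m}.
\end{equation}
Indeed, the left side is non-positive if $y\notin B_{ki}$, and also if $y\in B_{ki}$ and $\mu\ge z$. Otherwise it is at most $4(\sqrt z-\sqrt\mu)(\sqrt z-\sqrt y)\le4\cdot3\eps^{-2}\cdot\eps^4/m$.

\paragraph{Step 2: references.}
We use an energy decrement argument, in the spirit of \cite{FK1999}. Start with $V_k=[0]_k$, and define the \emph{gain} of a vector $y$ on cluster $k$ by
\[
g_k(y):=d(\mu_k,V_k)-d(\mu_k,[y]_k).
\]
Let $J$ be a large constant. While some $y$ has gain at least $\gamma$ on $J$ clusters, replace $V_k$ by $[y]_k$ for those $J$ clusters. By \eqref{eq:box}, each cluster is updated at most $C$ times, so there are at most $Cr/J$ steps, where $C$ does not depend on $J$.

The adviser describes every step. Naming the $J$ clusters has length $J\log(2r)$. In each cell $i$, the $J$ numbers $[y_i]_{ki}$ are non-decreasing functions of the single number $y_i$, so jointly they take at most $CJ$ values. The total length is therefore at most
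\[
(Cr/J)\{J\log(2r)+p\log(CJ)\}+o(rp).
\]
Fix $J=J(\eps)$ so that this is at most $\eps rp+o(rp)$. From now on, $V_k$ and $g_k$ refer to the final references. They do not depend on the main sample, and
\begin{equation}\label{eq:few}
\#\{k:g_k(y)\ge\gamma\}<J\qquad\text{for every }y\in[0,\infty)^p.
\end{equation}

\paragraph{Step 3: priors and weak clusters.}
We claim that for each $(k,i)$ there is a prior $\pi_{ki}$ on $\Gamma_{ki}$, determined by $n_k$, $B_{ki}$ and $V_{ki}$, such that for all $\mu\in B_{ki}$,
\begin{equation}\label{eq:dual}
w\KL\Big(\Poi(n_k\mu)\,\Big\|\,\sum_y\pi_{ki}(y)\Poi(n_ky)\Big)\le(w-1)n_kd(\mu,V_{ki})+h+w\eps.
\end{equation}
This is a form of the duality between redundancy and capacity (cf.~\cite{Haussler1997}). The left side is convex and continuous in $\pi_{ki}$, which ranges over a finite simplex. By the minimax theorem, it is enough to satisfy \eqref{eq:dual} on average for each finitely supported law of $\mu$.

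Given such a law, let $\rho$ be the law of $\nu=n_k\mu$, and let $\pi_{ki}$ be the law of $[\mu]_{ki}$. The average divergence equals $I(\nu;S)$ plus the divergence between the unrounded and rounded mixtures. By convexity, the latter is at most $\max_\mu n_kd(\mu,[\mu]_{ki})\le4n_k\eps^8/m\le\eps$. By \eqref{eq:line}, $wI(\nu;S)\le(w-1)D(\rho)+h$. Finally, $D(\rho)\le\E\,n_kd(\mu,V_{ki})$, because the mean minimizes the expected loss. This proves the claim.

Let $Q_k$ be the law of columns that share one motif drawn from $\bigotimes_i\pi_{ki}$. For $A\subset\mathcal C_k$, put
\[
F_k(A):=\log\frac{dQ_k}{dP_{V_k}}(X_A),\qquad f_k(|A|):=\E_\theta F_k(A),
\]
where both laws are taken on the columns in $A$. Let $\Delta_k$ be the divergence $\KL(P_\theta\|Q_k)$ on the columns in $\mathcal C_k$. Then $n_kd(\mu_k,V_k)=f_k(n_k)+\Delta_k$. Summing \eqref{eq:dual} over the cells and rearranging gives
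\begin{equation}\label{eq:red}
\Delta_k\le(w-1)f_k(n_k)+p(h+w\eps).
\end{equation}

Put $\Lambda:=\log(2r)+6\gamma$. Call $k$ \emph{weak} if $f_k(n_k)\le n_k(\Lambda+\gamma)$, and \emph{strong} otherwise. This classification does not depend on the main sample. The adviser says which clusters are weak and which columns lie in their union, with length $O(T)$.

On those columns, use the progressive mixture for independent uniform weak labels and independent motifs drawn from the priors above. Retain only the true labeling in the mixture. Then \eqref{eq:prog} and \eqref{eq:red} bound the expected loss on these columns by
\begin{equation}\label{eq:weak}
\sum_{k\text{ weak}}\{n_k\log(2r)+\Delta_k\}\le wT(\Lambda+\gamma)+p(h+w\eps)\,\#\{k\text{ weak}\}.
\end{equation}

\paragraph{Step 4: strong clusters.}
We show that, given the main sample, all labels in the strong clusters can be sent with expected length at most $\eps rp+o(rp)$.

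\emph{Blocks.} For a strong $k$, let $j_k$ maximize $f_k(j)-\Lambda j$ over $0\le j\le n_k$. The maximum exceeds $\gamma n_k$, while $f_k(j)\le j\,d(\mu_k,V_k)\le Cj\gamma$. Therefore $j_k\ge cn_k$, and
\begin{equation}\label{eq:incr}
f_k(j_k)-f_k(j)\ge\Lambda(j_k-j)\qquad\text{for }0\le j\le j_k.
\end{equation}
Cover each strong cluster by at most $C$ possibly overlapping blocks of size $j_k$, chosen without using the main sample. We proceed in at most $C$ rounds, each of which treats one block $A_k$ from every strong cluster, repeating blocks if necessary. It suffices to show, for any fixed $\zeta>0$, that a round has expected length at most $\zeta T\log(2r)+o(rp)$. We then choose $\zeta$ small in terms of $\eps$.

\emph{Concentration.} The variable $F_k(A)$ is a sum of $p$ independent terms $\xi_i$. For a single cell observed in $j$ columns,
\[
\E_\mu[dP_y/dP_v]=\exp\{j(\mu-v)(y-v)/v\}.
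\]
By \eqref{eq:box}, this is at most $C$ for $y,v\in\Gamma_{ki}$ and $j\le n_k$. Thus $\E e^{\xi_i}\le C$. Jensen's inequality, with $y$ and $v$ interchanged, gives $\E e^{-\xi_i}\le C$. Bernstein's inequality and a union bound over $2^{n_k}$ subsets now give
\[
\E\max_{A\subset\mathcal C_k}|F_k(A)-f_k(|A|)|\le C(\sqrt{pm}+m)=o(p).
\]
Consequently, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\sum_k\max_{A\subset\mathcal C_k}|F_k(A)-f_k(|A|)|=o(\gamma T).
\end{equation}

\emph{Predictions have a positive gain.} Fix $U\subset\bigcup_kA_k$, which represents the columns whose labels have not yet been sent in this round. Define a mixture $Q_U$ for $X_U$ as follows. The labels are independent and uniform over the strong clusters, and motif $k$ is drawn from its posterior under $Q_k$ given $X_{A_k\setminus U}$. Let $y_t(\sigma)$, $t\in U$, be the predictable intensity of $Q_U$. It can be computed without the labels on $U$.

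For the analysis, write $V=(V_{\kappa(t)})_{t\in U}$ and $z_t(\sigma)=[y_t(\sigma)]_{\kappa(t)}$. Retaining only the true labeling, and using \eqref{eq:incr} and \eqref{eq:conc}, we have for all $U$
\begin{equation}\label{eq:Llower}
L(y,V)\ge-|U|\log(2r)+\sum_k\{F_k(A_k)-F_k(A_k\setminus U)\}\ge6\gamma|U|-o(\gamma T).
\end{equation}
On the other hand, $L(y,V)=L(y,z)+L(z,V)$. For fixed $U$, condition on the columns outside $U$. Apply \eqref{eq:mart} with $x=T$, first to $\log(y/z)$ and then to $\tau\log(z/V)$, where $0<\tau\le1$. By \eqref{eq:round} and \eqref{eq:box} respectively, outside an event of probability $2e^{-T}$,
\begin{align*}
L(y,z)&\le\gamma|U|/2+T,\\
L(z,V)&\le\sum_{t\in U}\int_0^1g_{\kappa(t)}(y_t(\sigma))\,d\sigma+C\tau\gamma|U|+T/\tau.
\end{align*}
Fix $\tau$ with $C\tau\le1/2$. There are at most $2^T$ sets $U$, so with probability $1-o(1)$ these inequalities and \eqref{eq:Llower} hold for all of them. Since $\gamma\to\infty$, on that event and for large $r$,
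\begin{equation}\label{eq:gain}
\sum_{t\in U}\int_0^1g_{\kappa(t)}(y_t(\sigma))\,d\sigma\ge4\gamma|U|\qquad\text{whenever }|U|\ge\zeta T.
\end{equation}
If the event fails, the adviser says so and sends the labels outright. This contributes $o(T\log r)$ to the expected length.

\emph{Peeling.} Every gain is at most $C\gamma$. So \eqref{eq:gain} implies that, for a set of times $\sigma$ of measure at least $c$, at least $c|U|$ columns satisfy
\begin{equation}\label{eq:three}
g_{\kappa(t)}(y_t(\sigma))\ge3\gamma.
\end{equation}
The adviser first sends $U=\bigcup_kA_k$. At each stage, the adviser names the first such time in a fresh sequence of auxiliary uniform variables, which has expected length at most $C$. The adviser then names the set of columns that satisfy \eqref{eq:three}, with length $T\log2$, and sends their labels as explained below. Those columns are removed from $U$. After a number of stages bounded in terms of $\eps$ and $\zeta$, we have $|U|<\zeta T$. The remaining labels are sent outright, with length at most $\zeta T\log(2r)$.

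\emph{Short lists.} The stages involve at most a constant times $T$ vectors $y=y_t(\sigma)$. These vectors do not depend on how the labels are coded, so the adviser knows them in advance. Each gain has the form
\[
g_k(y)=\sum_i\big\{\mu_{ki}\log([y_i]_{ki}/V_{ki})-[y_i]_{ki}+V_{ki}\big\}.
\]
Each summand is affine in $\mu_{ki}$, and is bounded in absolute value by $C/m$ throughout $B_{ki}$. Sample $s$ cells uniformly with replacement, and multiply the sum over those cells by $p/s$. By Hoeffding's inequality and a union bound, some sample of size $s\le C\log T$ approximates all the required gains, on all clusters, to within $\gamma/3$. Replacing each sampled $\mu_{ki}$ by the nearest of $C$ equally spaced points of $B_{ki}$ adds an error of at most $\gamma/3$.

At the start of the round, the adviser sends these cells and rounded values, with length $s\log p+Crs=o(rp)$. The recipient can then compute approximations $\widetilde g_k(y)$ with $|\widetilde g_k(y)-g_k(y)|<\gamma$. For a column satisfying \eqref{eq:three}, the list $\{k:\widetilde g_k(y_t(\sigma))\ge2\gamma\}$ contains $\kappa(t)$. By \eqref{eq:few}, it has fewer than $J$ members. Sending the position of each label in its list has total length at most $T\log J=o(rp)$. This completes Step 4.

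\paragraph{Step 5: the candidate.}
The advice determines the true membership of every small or strong cluster. For such a cluster, estimate $\mu_{ki}$ by $\widehat\nu(\sum_{t\in\mathcal C_k}X_{it})/n_k$. These clusters do not depend on the main sample, so by \eqref{eq:BS} each has expected loss at most $p/2\le hp$. Together with \eqref{eq:weak}, the candidate has expected loss at most
\[
wT\log r+h\,rp+O(\eps)rp+o(rp).
\]
The advice has expected length $O(\eps\log(1/\eps))rp+o(rp)$. Apply Lemma \ref{lem:advice} with $\delta=\sqrt\eps$, and let $\eps\downarrow0$ after taking the limit superior. This proves \eqref{eq:goal}.

\subsection{The other cases and adaptation}
By passing to subsequences, it remains to treat $\beta\to\infty$ and $\beta\to0$. Adding rows or columns of zeros shows that
\[
R(r,T,p)\le R(r,T,p')\quad\text{and}\quad R(r,T,p)\le R(r+1,T',p)
\]
for $p'\ge p$ and $T'\ge T$. Fix $x>0$. If $\beta\to\infty$, take $p'\sim m\log r/x$, which gives $R\le(\psi(x)/x+o(1))T\log r$, and let $x\to\infty$. If $\beta\to0$, take $T'\sim xrp/\log r$, which gives $R\le(\psi(x)+o(1))rp$, and let $x\downarrow0$. The enlarged triples satisfy Condition \ref{cond:growth}, and Lemma \ref{lem:psi} gives the upper bound in both cases.

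Finally, reserve exposure $\delta=T^{-1/2}$, and use the rest to compute a nearly minimax estimator for each $r=1,\dots,T$. Lemma \ref{lem:advice} combines them into one estimator whose maximal risk is at most $(R(r,T,p)+1)/(1-\delta)+\sqrt T\log T$ for every $r$. The last term is $o(T\log r)$. \qed

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}
We construct priors with bounded support. Bayes risks add over independent priors on disjoint sets of entries. We also use the following consequence of \eqref{eq:immle}, whose Gaussian counterpart appears in \cite{Banks2018}. If $P$ is the marginal law of the data, then for $0<\sigma<1$,
\begin{equation}\label{eq:hide}
\sigma M(\sigma)\ge\sigma\Big\{M(0)-\frac{\KL(P\|P_{\E\Theta})}{1-\sigma}\Big\}.
\end{equation}
So if $\KL(P\|P_{\E\Theta})=o(M(0))$, then a rescaling of the prior has Bayes risk at least $(1-o(1))M(0)$.

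\subsection{Clusters with known labels}\label{app:known}
Let $b^*$ be the supremum of the Bayes risks of bounded priors for one Poisson mean. Then $M(\sigma)\le\min\{M(0),b^*/\sigma\}$, so \eqref{eq:immle} gives $I(\nu;S)\le1+b^*\log M(0)$ when $M(0)\ge1$. If $\nu$ is uniform on $[x,2x]$, then $M(0)$ is proportional to $x$. Also $\E(S-\nu)^2\le2x$, and the Gaussian bound on conditional entropy gives $I(\nu;S)\ge\frac12\log x-O(1)$. Letting $x\to\infty$ shows that $b^*\ge1/2$.

By sufficiency and homogeneity, a fixed non-empty set of columns with one common motif therefore supports bounded priors with Bayes risk arbitrarily close to $p/2$. In particular, $R\ge rp/2$. This settles the case $\beta\to0$.

\subsection{Hidden clusters}
\begin{xlem}\label{lem:plant}
Fix a non-degenerate, finitely supported $\rho$. Suppose that $k,m\to\infty$ and $pK(\rho)\sim m\log k$. Then there are bounded priors on $\mathcal M(k,km,p)$ with Bayes risk at least $(1-o(1))kpD(\rho)$.
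\end{xlem}
\begin{proof}
Partition the $km$ columns uniformly into $k$ labeled clusters of size $m$. Give cluster $a$ the intensities $\nu_{ai}/m$, where the $\nu_{ai}$ are independent with law $\rho$. Then $M(0)=kpD(\rho)$. By \eqref{eq:hide}, it suffices to prove that $\KL(P\|Q)=o(kp)$, where $Q$ has constant intensity $\overline\nu/m$. In this proof, $C$ depends only on $\rho$.

For $0\le f\le1$ and integers $s\ge0$, let
\[
\mathcal L_f(s):=\E_\rho[(\nu/\overline\nu)^se^{-f(\nu-\overline\nu)}],
\]
with $0^0=1$. For a set $A$ of columns, let $S_{Ai}=\sum_{t\in A}X_{it}$. For $|A|=m$, put $\Lambda_A=\prod_i\mathcal L_1(S_{Ai})$, and let $\overline\Lambda$ be the average of $\Lambda_A$ over all such sets. The ratio $dP/dQ$ is the average of $\prod_a\Lambda_{A_a}$ over ordered partitions $(A_1,\dots,A_k)$. Dropping disjointness gives
\[
\frac{dP}{dQ}\le\frac{(m!)^k}{(km)!}\binom{km}m^k\overline\Lambda^k\le e^{km}\,\overline\Lambda^k.
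\]
Since $m=o(p)$, it remains to show that $\E_P\log\overline\Lambda\le o(p)$. We condition on the true partition and use the fractional moment method.

Fix $\delta,\tau\in(0,1)$. The \emph{heavy part} of $A$ is the union of those intersections of $A$ with true clusters that have at least $\delta m$ members. There are at most $(k2^m)^{1/\delta}=e^{o(p)}$ possible heavy parts $H$. Write $\overline\Lambda=\sum_HU_H$, where $U_H$ is the contribution of the sets $A$ with heavy part $H$. If $|H|=fm$, the proportion of such sets is at most
\[
\binom{km}{m-fm}\Big/\binom{km}m\le(k-1)^{-fm}.
\]

For such an $A$, the vectors $S_H$ and $S_{A\setminus H}$ are independent, because the two sets meet different clusters. Each coordinate of $S_{A\setminus H}$ is mixed Poisson with intensity $\sum_af_a\nu_{ai}$, where $f_a<\delta$ and $\sum_af_a=1-f$. Hoeffding's lemma gives
\[
\E\,z^{S_{A\setminus H,i}}\le\exp\{(1-f)\overline\nu(z-1)+C\delta\}
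\]
whenever $z\overline\nu$ is in the support of $\rho$. The cells are independent, and hence
\begin{equation}\label{eq:UH}
\E[U_H\,|\,S_H]\le(k-1)^{-fm}e^{C\delta p}\prod_i\mathcal L_f(S_{Hi}).
\end{equation}

By the Cauchy--Schwarz inequality, the sequence $s\mapsto\log\mathcal L_f(s)$ is convex. So $x\mapsto\E\log\mathcal L_f(\Poi(x))$ is convex as well. The intensity of $S_{Hi}$ is a convex combination of variables distributed as $f\nu$. Therefore
\[
\E\log\mathcal L_f(S_{Hi})\le\E\log\mathcal L_f(\Poi(f\nu))=K(\mathrm{Law}(f\nu))\le fK(\rho).
\]
The last step holds because the second integrand in \eqref{eq:immle} is non-decreasing. Moreover, $|\log\mathcal L_f(s)|\le C(1+s)$ and the intensity of $S_{Hi}$ is bounded, so
\[
\tau^{-1}\log\E\,\mathcal L_f(S_{Hi})^\tau\le fK(\rho)+C\tau.
\]
Conditional Jensen's inequality and \eqref{eq:UH} now give, uniformly in $H$,
\[
\tau^{-1}\log\E\,U_H^\tau\le f\{pK(\rho)-m\log(k-1)\}+C(\delta+\tau)p\le C(\delta+\tau)p+o(p).
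\]
Finally,
\[
\E\log\overline\Lambda\le\tau^{-1}\log\sum_H\E\,U_H^\tau\le C(\delta+\tau)p+o(p).
\]
Since $\delta$ and $\tau$ are arbitrary, the lemma follows.
\end{proof}

Now suppose that $\beta\to\beta_0\in(0,\infty)$. In the supremum defining $\psi(\beta_0)$, we may require that all weights are positive, that the $\rho_j$ are non-degenerate, and that $\sum_j\alpha_jK(\rho_j)<\beta_0$. For each $j\ge1$, apply Lemma \ref{lem:plant} on a separate set of columns, with
\[
k_j=\lfloor\alpha_jr\rfloor,\qquad m_j=\lfloor pK(\rho_j)/\log r\rfloor.
\]
A positive fraction of the $T$ columns remains. Split them into $\lfloor\alpha_0r\rfloor$ fixed non-empty clusters, and use the priors of Appendix \ref{app:known} there. The product prior is supported on $\mathcal M(r,T,p)$ and has Bayes risk at least
\[
(1-o(1))\,rp\,\Big\{\frac{\alpha_0}2+\sum_j\alpha_jD(\rho_j)\Big\}.
\]
Taking the supremum, and using the continuity of $\psi$ at $\beta_0$, proves the lower bound in this case.

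\subsection{The case in which the labels dominate}
Suppose that $\beta\to\infty$. Since $\log r=o(p)$, Hoeffding's inequality gives $\lfloor r/2\rfloor$ vectors in $\{-1,1\}^p$ whose pairwise inner products are uniformly $o(p)$. Add their negatives to obtain $q=2\lfloor r/2\rfloor$ vectors. Let $x=\sqrt{2\log r/p}\to0$, and give one column the intensity $\bm1+x\omega$, where $\omega$ is uniform among these vectors. Its mean is $\bm1$, and $M(0)\sim\log r$.

Let $\Lambda_\omega=dP_{\bm1+x\omega}/dP_{\bm1}$. Under $\omega$, the variable $\log\Lambda_\omega$ has mean $(1+o(1))\log r$ and variance $O(\log r)$. For $\omega'\ne\omega$, we have $\E_\omega\Lambda_{\omega'}=\exp(x^2\langle\omega,\omega'\rangle)\le r^{o(1)}$. Hence
\[
\KL(P\|P_{\bm1})\le\E\log(1+\Lambda_\omega/q)+\log(1+r^{o(1)})=o(\log r).
\]
By \eqref{eq:hide}, a rescaled prior has Bayes risk at least $(1-o(1))\log r$. Using it independently in all columns gives $R\ge(1-o(1))T\log r$, and $\psi(\beta)\sim\beta$ by Lemma \ref{lem:psi}. Every subsequence has a further subsequence in one of the three cases, so the proof is complete. \qed

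\section{Proof of Theorem \ref{thm:cond}}
Fix $(r,T,p)$, and note that $\varphi(\widehat P)-\varphi(\overline P)=\sum_t\KL(\overline P_t\|\widehat P_t)$.

For the upper bound, fix $\delta\in(0,1)$ and let $s=(1-\delta)\overline\lambda\ell$. Order the events of each graph at random, and regard them as the start of an infinite independent sequence. Draw independent $N'_t\sim\Poi(s)$. The first $N'_t$ events of the sequences form a Poisson matrix with mean $s\overline P\in\mathcal M(r,T,p)$.

If $N'_t\le N_t$ for all $t$, apply a nearly minimax Poisson estimator $\widehat\theta$ to this matrix and normalize its columns. The result satisfies
\[
d(s\overline P_t,\widehat\theta_t)=s\KL(\overline P_t\|\widehat P_t)+d(s,\bm1^\top\widehat\theta_t)\ge s\KL(\overline P_t\|\widehat P_t).
\]
Otherwise, use uniform columns. This has loss at most $T\log p$, and it happens with probability exponentially small in $\ell$. Letting $\delta\downarrow0$ gives $\limsup_\ell\overline\lambda\ell R_\ell\le R(r,T,p)$.

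For the lower bound, let $\Theta$ have one of the bounded priors on $\mathcal M(r,T,p-1)$ from Appendix \ref{app:lower}. With $s=\overline\lambda\ell$, put
\[
\overline P_t=(\Theta_t/s,\ 1-\bm1^\top\Theta_t/s).
\]
This is admissible for large $\ell$. The counts in the first $p-1$ cells determine the data, and the probability of each of their values converges to its probability under $P_\Theta$. Also, $s\sum_t\KL(\overline P_t\|\widehat P_t)\ge d(\Theta,s\widehat P')$, where $\widehat P'$ omits the last row.

The Bayes rule for the loss $d$ is the posterior mean. Its risk is a sum of non-negative terms, one for each value of the counts, and by bounded convergence each term tends to its Poisson counterpart. By Fatou's lemma, $\liminf_\ell\overline\lambda\ell R_\ell$ is at least the Poisson Bayes risk. By Appendix \ref{app:lower} and the monotonicity of $\psi$, the prior can be chosen so that this is at least $(1-o(1))r(p-1)\psi(\beta)$. Together with Theorem \ref{thm:main}, this proves the claim. \qed

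\begin{thebibliography}{99}
\bibitem[Atar and Weissman(2012)]{AW2012} Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. \emph{IEEE Trans. Inform. Theory}, 58.
\bibitem[Banks et al.(2018)]{Banks2018} Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 64. arXiv:1607.05222.
\bibitem[Barron(1987)]{Barron1987} Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.
\bibitem[Bigot and Deledalle(2020)]{BD2020} Bigot, J. and Deledalle, C. (2020). Low-rank matrix denoising for count data using unbiased Kullback--Leibler risk estimation. arXiv:2001.10391.
\bibitem[Braess and Sauer(2004)]{BS2004} Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. \emph{J. Approx. Theory}, 128.
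\bibitem[Catoni(2004)]{Catoni2004} Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.
\bibitem[Even et al.(2024)]{Even2024} Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
\bibitem[Frieze and Kannan(1999)]{FK1999} Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica}, 19.
\bibitem[Gao et al.(2016)]{Gao2016} Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. \emph{J. Mach. Learn. Res.}, 17.
\bibitem[Guo et al.(2008)]{GSV2008} Guo, D., Shamai, S. and Verd\'u, S. (2008). Mutual information and conditional mean estimation in Poisson channels. \emph{IEEE Trans. Inform. Theory}, 54.
\bibitem[Haussler(1997)]{Haussler1997} Haussler, D. (1997). A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory}, 43.
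\bibitem[Lee et al.(2013)]{Lee2013} Lee, N. H., Tang, R., Priebe, C. E. and Rosen, M. (2013). A model selection approach for clustering a multinomial sequence with non-negative factorization. arXiv:1312.7559.
\bibitem[Lee et al.(2014)]{Lee2014} Lee, N., Priebe, C., Park, Y., Wang, I-J. and Rosen, M. (2014). Techniques for clustering interaction data as a collection of graphs. arXiv:1406.6319.
\bibitem[Lesieur et al.(2016)]{Lesieur2016} Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918.
\bibitem[Leung and Barron(2006)]{LB2006} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52.
\bibitem[McRae and Davenport(2019)]{MD2019} McRae, A. D. and Davenport, M. A. (2019). Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325.
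\bibitem[Yang and Barron(1999)]{YB1999} Yang, Y. and Barron, A. R. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27.
\end{thebibliography}
\end{document}
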